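\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,xspace,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\va}{\pmb{a}}
\newcommand{\ua}{\overline{\pmb{a}}}
\newcommand{\la}{\underline{\pmb{a}}}
\newcommand{\vc}{\pmb{c}}
\newcommand{\ve}{\pmb{e}}
\newcommand{\vg}{\pmb{g}}
\newcommand{\vv}{\pmb{v}}
\newcommand{\vw}{\pmb{w}}
\newcommand{\vx}{\pmb{x}}
\newcommand{\vy}{\pmb{y}}
\newcommand{\vz}{\pmb{z}}
\newcommand{\vl}{\pmb{\lambda}}
\newcommand{\vr}{\pmb{\rho}}
\newcommand{\vxi}{\pmb{\xi}}
\newcommand{\one}{\pmb{1}}
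\newcommand{\selection}{\textsc{Selection}\xspace}
\newcommand{\mro}{\textsc{MRO}\xspace}

\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Generating Hard Instances by Maximizing the Robust Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk and Maher generate hard instances for min-max combinatorial optimization by perturbing random scenarios so that the optimal robust objective value becomes as large as possible. The objective value is only a proxy for hardness, and the evidence that this proxy works has been experimental.

In this paper we determine when it works for the problem of selecting $p$ out of $n$ items under $N=o(n)$ scenarios. Hardness is measured by the size of the smallest branch-and-bound tree. There is an explicit window of values of $p/n$, centered at $1/2$. Inside the window, \emph{every} optimal solution of the generator requires $2^{\Omega(n)}$ nodes, although the random input requires only $2^{o(n)}$. Outside the window, \emph{every} optimal solution can be solved with $2^{o(n)}$ nodes, although (for $N\log N=o(n)$) the same perturbation budget allows exponentially hard instances. We also show that the max-min-max problem need not be solved. One linear program produces instances whose exponent we determine exactly, and no optimal solution of the generator has a larger exponent.
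\end{abstract}

\section{Introduction}

Given a set of feasible solutions $\X\subseteq\{0,1\}^n$ and cost scenarios $\vc^1,\ldots,\vc^N\in\R^n_+$, the min-max robust problem \cite{KY97} is to determine
\[ \OPT(\vc)=\min_{\vx\in\X}\max_{i\in[N]}\vc^i\vx . \]
We study the \selection problem, where $\X=\{\vx\in\{0,1\}^n:\sum_k x_k=p\}$.

Instances with uniformly sampled costs tend to be easy for mixed-integer programming solvers. To find harder ones, Goerigk and Maher \cite{GM20} start from such a random seed and allow each coefficient to move by at most a budget $b$, keeping the total cost of each scenario fixed. Among these instances they choose one that maximizes $\OPT(\vc)$. This model is called \mro. In their experiments, \mro and its heuristic variants increased solution times by factors of up to several hundred. The idea was later extended to further robust criteria and used to build a benchmark library \cite{GK22}.

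Nothing in the model refers to an algorithm, and a larger optimal value does not by itself make a problem harder. In \cite{GM20}, the connection is treated as something to be checked by computation. We ask whether it can be proved: \emph{are the optimal solutions of \mro hard?}

The answer depends on a parameter that was held fixed in \cite{GM20}, where $p=n/2$ throughout. We identify a number $\beta\in(0,1)$, depending on $N$ and $b$, such that all optimal solutions are exponentially hard for branch-and-bound if $p/n$ tends to a value within distance less than $\beta/2$ of $1/2$, and none of them is otherwise. The cause is the constraint on the total cost. It makes the generator pull the average item costs towards the middle of the cost range, where about $\beta n$ items become tied. These ties matter only if the $p$-th cheapest item is among them.

The closest theoretical results concern instances that are either random or constructed by hand. For random binary programs with a fixed number of constraints, Dey, Dubey and Molinaro \cite{DDM20} prove that branch-and-bound trees have polynomial size with good probability, using the integrality gap bound of \cite{DF89}. This was extended to further distributions in \cite{BDM22}. Our upper bounds use their idea of counting solutions of small reduced cost. Exponential lower bounds go back to Jeroslow \cite{J74} and Chv\'atal \cite{C80}; see \cite{DDM21} for general disjunctions. It is also well known that ties in the linear relaxation are a source of difficulty, as in correlated knapsack problems \cite{P05} and market split problems \cite{CD99}. None of these results applies to the output of \mro. It is defined only implicitly, it need not be unique, and its coefficients are not independent. To our knowledge, no bound on the tree size of these instances was known.

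Section~\ref{sec:model} defines the setting and states the threshold. Section~\ref{sec:trees} develops two general bounds on the tree size, which Section~\ref{sec:mro} applies to \mro. In Section~\ref{sec:compare} we compare \mro with other ways of spending the same budget, before concluding in Section~\ref{sec:conclusions}. The probabilistic estimates are proved in Appendix~\ref{app}.

\section{A Threshold for Maximizing the Robust Objective Value}\label{sec:model}

An instance $\vc$ is an $N\times n$ matrix with rows $\vc^i$ (scenarios) and columns $\vc_k$ (items). Inner products are written by juxtaposition. We write $[n]=\{1,\ldots,n\}$, $u^\pm=\max\{\pm u,0\}$, $s(\vz)$ for the mean of the entries of $\vz\in\R^N$, and $H$ for the binary entropy function.

Costs are scaled to $[0,1]$. The seed $\va$ has independent entries that are uniform on $[0,1]$. With $\la=\max\{\va-b,0\}$ and $\ua=\min\{\va+b,1\}$ taken entrywise, the model of \cite{GM20} is
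\begin{equation}
V=\max_{\vc\in\cU}\OPT(\vc),\qquad
\cU=\Big\{\vc:\ \la\le\vc\le\ua,\ \sum_{k}c^i_k=\sum_{k}a^i_k\ \ \forall i\in[N]\Big\}. \tag{\mro}
\end{equation}

Let $\cP=\{\vx\in[0,1]^n:\sum_kx_k=p\}$ and $\LP(\vc)=\min_{\vx\in\cP}\max_i\vc^i\vx$. In a \emph{branch-and-bound tree}, each inner node fixes a free variable to $0$ in one child and to $1$ in the other. The \emph{bound} of a node is the minimum of $\max_i\vc^i\vx$ over all $\vx\in\cP$ that respect its fixings, or $+\infty$ if there is no such $\vx$. We denote by $T(\vc)$ the smallest number of leaves of a tree in which every leaf has bound at least $\OPT(\vc)$. A lower bound on $T(\vc)$ thus holds for all variable selection rules, node selection rules and primal heuristics.

We let $n\to\infty$ under the following assumption.

\begin{assumption}\label{ass}
We have $p/n\to\alpha\in(0,1)$, and one of the following holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
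\item $N\ge2$ and $b\in(0,1/2)$ are fixed.
\item $N\to\infty$, $N=o(n)$, and $b\sqrt N\to\kappa\in(0,\infty)$.
\end{enumerate}
\end{assumption}

In both cases $b=\Theta(1/\sqrt N)$, which is the scale on which the average cost of an item fluctuates. Statements about the seed are meant to hold with high probability, i.e., with probability tending to one. All error terms are uniform over the instances under consideration.

Item $k$ is called \emph{central} if $s(\la_k)<1/2<s(\ua_k)$. Let $\beta\in(0,1)$ be the limiting probability that an item is central. For example, $\beta=4b(1-b)$ for $N=2$, and $\beta=\operatorname{erf}(\sqrt6\,\kappa)$ in case (B) (see Appendix~\ref{app}). By symmetry, a fraction $(1-\beta)/2$ of the items is too cheap to be central. We set
\[ t=\min\Big\{1,\ \Big(\frac{\alpha-(1-\beta)/2}{\beta}\Big)^+\Big\}. \]
This is the fraction of the central items that has to be selected. We have $0<t<1$ if and only if $|\alpha-1/2|<\beta/2$, and we refer to this range as the \emph{window}.

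\begin{theorem}\label{th:main}
There is a constant $\delta<\beta$ such that with high probability, $T(\va)=2^{o(n)}$ and every optimal solution $\vc$ of \mro satisfies
\[ (\beta-\delta)H(t)-o(1)\ \le\ \frac1n\log_2T(\vc)\ \le\ \beta H(t)+o(1). \]
In particular, $T(\vc)=2^{\Omega(n)}$ if $|\alpha-1/2|<\beta/2$, and $T(\vc)=2^{o(n)}$ otherwise. In case \textup{(A)}, $\delta$ depends only on $N$ and $b$, and $\delta/\beta\to0$ as $b\to0$. In case \textup{(B)}, one can take $\delta=\beta^2$.
\end{theorem}

Table~\ref{tab} evaluates these formulas in case (B). For a sense of scale, we use the values of $b\sqrt N$ given by $N=40$ and the budgets of $1$, $2$ and $5$ percent from \cite{GM20}. Those experiments have $N=n$ and are not themselves covered by the theorem.

\begin{table}[htb]
\begin{center}
\begin{tabular}{r|ccc}
$\kappa$ & Window for $p/n$ & Lower bound $\beta-\beta^2$ & Upper bound $\beta$\\
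\hline
0.063 & $(0.41,\,0.59)$ & 0.14 & 0.17\\
0.126 & $(0.33,\,0.67)$ & 0.22 & 0.34\\
0.316 & $(0.14,\,0.86)$ & 0.20 & 0.73
\end{tabular}
\caption{The window, and the bounds on $\frac1n\log_2T$ for $p=n/2$ (rounded).}\label{tab}
\end{center}
\end{table}

Ties alone do not explain the lower bound. As an example, consider the following two instances with $n=6$ and $p=3$:
\begin{center}
\begin{tabular}{r|rrrrrr}
$\vc^1$&1&1&1&0&0&0\\
$\vc^2$&0&0&0&1&1&1
\end{tabular}
\qquad
\begin{tabular}{r|rrrrrr}
$\hat{\vc}^1$&1&0.4&0.4&0.4&0.4&0.4\\
$\hat{\vc}^2$&0&0.6&0.6&0.6&0.6&0.6
\end{tabular}
\end{center}
In both, all items have the same average cost, and the point $\frac12\one$ has value $1.5$. The optimal values are $2$ and $1.8$, respectively. The first instance is a version of Jeroslow's example, whose tree size grows exponentially with $n$ when $p=n/2$ is odd. The second is solved by branching on $x_1$ alone, and so are its larger analogues. We have to show that \mro never returns an instance of the second kind.

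\section{Bounds on the Tree Size}\label{sec:trees}

The two bounds in this section are deterministic. Let $\Lambda=\{\vl\in\R^N_+:\sum_i\lambda_i=1\}$. For \emph{multipliers} $(\vl,\theta)\in\Lambda\times\R$, we define reduced costs and the dual value by
\[ \rho_k=\vl\vc_k-\theta,\qquad D(\vc;\vl,\theta)=\theta p-\sum_k\rho_k^- . \]
By linear programming duality, $\LP(\vc)$ is the maximum of $D(\vc;\vl,\theta)$. For $\vx\in\cP$ we have
\begin{equation}\label{eq:red}
\vl\vc\vx=D(\vc;\vl,\theta)+\sum_k\big(\rho_k^+x_k+\rho_k^-(1-x_k)\big).
\end{equation}

\subsection{Counting Solutions of Small Reduced Cost}

We use the following form of Spencer's theorem \cite{S85,LSV86}. There is an absolute constant $K_0$ such that for every $\pmb{A}\in[-1,1]^{m\times n}$ and $\vy\in[0,1]^n$, some $\vx\in\{0,1\}^n$ satisfies $\|\pmb{A}(\vx-\vy)\|_\infty\le K_0\sqrt m$. Apply this to an optimal fractional solution and to the matrix $\vc$ with an additional row of ones. Then add or remove at most $K_0\sqrt{N+1}$ items to reach cardinality $p$. This gives an absolute constant $K$ with
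\begin{equation}\label{eq:gap}
\OPT(\vc)\le\LP(\vc)+K\sqrt N\qquad\forall\vc\in[0,1]^{N\times n}.
\end{equation}
From now on, let $\eta=(N/n)^{1/4}$, which tends to zero. The next lemma adapts the argument of \cite[Theorem~3]{DDM20}.

\begin{lemma}\label{lem:upper}
Let $(\vl,\theta)$ be optimal multipliers for $\vc\in[0,1]^{N\times n}$. Say that $\vx\in\X$ \emph{deviates} at $k$ if $\rho_k<-\eta/\sqrt N$ and $x_k=0$, or if $\rho_k>\eta/\sqrt N$ and $x_k=1$. Then
\[ T(\vc)\le1+n\cdot\big|\{\vx\in\X:\vx\text{ deviates at no more than }KN/\eta\text{ items}\}\big|, \]
where $KN/\eta=o(n)$.
\end{lemma}
\begin{proof}
Branch on any free variable whenever the bound of a node is less than $\OPT(\vc)$. The feasible region of an inner node is a face of the integral polytope $\cP$. It therefore contains some $\vx\in\X$ with $\vl\vc\vx<\OPT(\vc)$. By \eqref{eq:red} and \eqref{eq:gap}, this $\vx$ deviates at no more than $KN/\eta$ items. Each $\vx$ lies in at most $n$ inner nodes, and there is one more leaf than there are inner nodes.
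\end{proof}

\subsection{Following a Random Path}

Suppose that a fractional point is better than all integer solutions, by however little. We show that a tree has to fix almost all of its fractional coordinates, unless some combination of scenario differences nearly vanishes on many of them. This exception is what occurs in the second example above.

\begin{lemma}\label{lem:lower}
Let $\vy\in\cP$ satisfy $\max_i\vc^i\vy<\OPT(\vc)$, and let $y_k=r\in(0,1)$ for all $k\in F\subseteq[n]$. Let $0<\varepsilon\le\mu=\min\{r,1-r\}$ and $h=\min\{H(r-\varepsilon),H(r+\varepsilon)\}$. Define
\[ W=\{(\vv\vc_k+\tau)_{k\in[n]}:\ \vv\in\R^N,\ \vv\one=0,\ \tau\in\R\}, \]
and let $d$ be the largest size of a set $R\subseteq F$ for which some $\vw\in W$ satisfies
\begin{equation}\label{eq:vanish}
\sum_{k\in R}|w_k|<2\mu^{-1}\varepsilon^{-3/2}\sqrt N\,\|\vw\|_2 .
\end{equation}
Then $T(\vc)\ge\frac\varepsilon8\,2^{(|F|-d)h-5\sqrt{n/\varepsilon}}$.
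\end{lemma}
\begin{proof}
Let $\hat{\vx}$ minimize $\vc^1\vx$ over all $\vx\in[0,1]^n$ with $\vx-\vy\perp W$. By duality, there is $\vr\in\vc^1+W$ such that $\hat{\vx}$ minimizes $\vr\vx$ over $[0,1]^n$. In particular, $\hat x_k\in\{0,1\}$ whenever $\rho_k\ne0$, and
\begin{equation}\label{eq:Gamma}
\Gamma:=\vr(\vy-\hat{\vx})=\sum_k|\rho_k||y_k-\hat x_k|\ge\mu\sum_{k\in F}|\rho_k| .
\end{equation}
Set $\vy'=(1-\varepsilon)\vy+\varepsilon\hat{\vx}$. For $k\in F$ we have $H(y'_k)\ge h$ and $\min\{y'_k,1-y'_k\}\ge\varepsilon\mu/2$.

Take a tree whose leaves all have bound at least $\OPT(\vc)$. Walk down from the root, and at a node that branches on $x_k$, choose $x_k=1$ with probability $y'_k$. At the leaf reached, let $\xi_k$ be the value of $x_k$ if it is fixed, and $\xi_k=y'_k$ otherwise. Let $R$ be the set of free items in $F$. The vector $\vxi-\vy'$ is a sum of martingale differences, each of which affects one coordinate. Its coordinates are therefore uncorrelated, with mean zero and variance at most $1/4$. We consider three events.
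\begin{enumerate}
\item $\vr(\vxi-\hat{\vx})\le(1-\varepsilon/2)\Gamma$. The left-hand side is nonnegative with mean $(1-\varepsilon)\Gamma$. By Markov's inequality, this event has probability at least $\varepsilon/2$.
\item The orthogonal projection of $\vxi-\vy'$ onto $W$ has squared norm at most $N/\varepsilon$. As $\dim W\le N$, the squared norm has mean at most $N/4$. This event fails with probability at most $\varepsilon/4$.
\item $J\ge(|F|-|R|)h-5\sqrt{n/\varepsilon}$, where $J$ is the sum of $-\log_2$ of the probability of the chosen branch, over all branchings on items in $F$. Each term has conditional mean at least $h$ and conditional second moment at most $2\max_{0<q\le1}q\log_2^2q<3$. By Chebyshev's inequality for martingales, this event fails with probability at most $3\varepsilon/25\le\varepsilon/8$.
\end{enumerate}
All three events hold together with probability at least $\varepsilon/8$. Consider a leaf where they do, and let $Q$ be the face of $[0,1]^n$ given by its fixings. The bound of the leaf exceeds $\max_i\vc^i\vy$. Whether or not this bound is finite, duality gives $(\vl,\theta)\in\Lambda\times\R$ such that $\vg=\vl\vc-\theta\one$ satisfies
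\[ \theta p+\min_{\vx\in Q}\vg\vx>\max_i\vc^i\vy\ge\theta p+\vg\vy . \]
Moving the coordinates of $\vxi$ in $R$ to their cheaper endpoints shows that $\min_{\vx\in Q}\vg\vx\le\vg\vxi-\frac{\varepsilon\mu}2\sum_{k\in R}|g_k|$. Furthermore, $\vw=\vg-\vr$ belongs to $W$, and so $\vw\vy=\vw\vy'$. Using the first two events, we get
\[ \frac{\varepsilon\mu}2\sum_{k\in R}|g_k|<\vg(\vxi-\vy)=\vw(\vxi-\vy')+\vr(\vxi-\hat{\vx})-\Gamma\le\sqrt{N/\varepsilon}\,\|\vw\|_2-\frac\varepsilon2\Gamma . \]
Together with \eqref{eq:Gamma} and $|w_k|\le|g_k|+|\rho_k|$, this implies \eqref{eq:vanish}. Hence $|R|\le d$. By the third event, the leaf is reached with probability at most $2^{-J}\le2^{-(|F|-d)h+5\sqrt{n/\varepsilon}}$. Since such leaves have total probability at least $\varepsilon/8$, the claim follows.
\end{proof}

\section{Analysis of the Generator}\label{sec:mro}

We prove Theorem~\ref{th:main} without computing an optimal solution of \mro. The steps are:
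\begin{itemize}
\item Properties of the seed (Section~\ref{sec:seed}): we collect the probabilistic estimates.
\item Multipliers (Section~\ref{sec:mult}): all instances with value close to $V$ have almost the same multipliers. This gives the upper bound.
\item A linear program (Section~\ref{sec:lp}): inside the window, a single fractional point has value strictly less than $V$ in all instances of $\cU$.
\item Lower bound (Section~\ref{sec:lb}): we apply Lemma~\ref{lem:lower} to this point.
\end{itemize}
The claim $T(\va)=2^{o(n)}$ is proved as part of Theorem~\ref{th:max}.

\subsection{Properties of the Seed}\label{sec:seed}

For every $r\in[0,1]$, the dual value can be written as
\begin{equation}\label{eq:split}
D(\vc;\vl,\theta)=\theta p+r\sum_k\rho_k-(1-r)\sum_k\rho_k^--r\sum_k\rho_k^+ .
\end{equation}
The first sum is the same for all $\vc\in\cU$. Bounding the other two, we obtain $D(\vc;\vl,\theta)\le G_r(\vl,\theta)$ for all $\vc\in\cU$, where
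\[ G_r(\vl,\theta)=\theta p+r\sum_k(\vl\va_k-\theta)-(1-r)\sum_k(\theta-\vl\ua_k)^+-r\sum_k(\vl\la_k-\theta)^+ . \]
This function is affine in $r$ and concave in $(\vl,\theta)\in\R^N\times\R$.

The \emph{flattened seed} $\va^\circ$ has columns $\va^\circ_k=\la_k+\zeta^\circ_k(\ua_k-\la_k)$, where $\zeta^\circ_k\in[0,1]$ is chosen to bring $s(\va^\circ_k)$ as close to $1/2$ as possible. Its row sums differ from those of the seed by $\ve^\circ=\sum_k(\va^\circ_k-\va_k)$. We also set
\[ \vl^\circ=\one/N,\qquad\cS=\{(\vv,\tau)\in\R^N\times\R:\ \vv\one=0,\ \|\vv\|_2^2+\tau^2=1\}. \]

\begin{lemma}\label{lem:seed}
There are a constant $\delta$ with the properties stated in Theorem~\ref{th:main} and deterministic numbers $\theta^\circ=\theta^\circ(n)$, with $\theta^\circ\le1/2$ if $t<1$ and $\theta^\circ\ge1/2$ if $t>0$, such that the following is true. Let
\[ I_1=\{k:s(\ua_k)<\theta^\circ\},\qquad I_0=\{k:s(\la_k)>\theta^\circ\},\qquad M=[n]\setminus(I_0\cup I_1). \]
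For every sequence $\eta'\to0$ and every fixed $\varepsilon>0$, with high probability:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|I_1|+t|M|=p+o(n)$, and only $o(n)$ items have $s(\ua_k)$ or $s(\la_k)$ within $\eta'/\sqrt N$ of $\theta^\circ$. If $0<t<1$, then $|M|=\beta n+o(n)$ and $\sum_k\min\{\zeta^\circ_k,1-\zeta^\circ_k\}=\Omega(n)$.
\item $\|\ve^\circ\|_\infty=o(bn)$.
\item $\sum_k(\vv\vc_k+\tau)^2=O(n)$ for all $(\vv,\tau)\in\cS$ and all $\la\le\vc\le\ua$.
\item $G_t(\vl^\circ,\theta^\circ)-G_t(\vl^\circ+\varepsilon\vv/\sqrt N,\ \theta^\circ+\varepsilon\tau/\sqrt N)=\Omega(n/\sqrt N)$ uniformly in $(\vv,\tau)\in\cS$.
\item Uniformly in $(\vv,\tau)\in\cS$, only $o(n)$ items satisfy $|\vv\va_k+\tau|\le\eta'$. If $0<t<1$, then only $o(n)$ items of $M$ satisfy $|\vv\va^\circ_k+\tau|\le\eta'$, and at most $\delta n+o(n)$ items of $M$ satisfy $|\vv\vz+\tau|\le\eta'$ for some $\vz$ with $\la_k\le\vz\le\ua_k$.
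\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}. Inside the window we have $\theta^\circ=1/2$, so $M$ is almost surely the set of central items.

\subsection{Multipliers}\label{sec:mult}

We call $(\vl,\theta)\in\Lambda\times\R$ \emph{good} if $G_t(\vl,\theta)\ge V-2K\sqrt N$.

\begin{lemma}\label{lem:mult}
All good multipliers satisfy $\|\vl-\vl^\circ\|_2+|\theta-\theta^\circ|=o(1/\sqrt N)$. Moreover, for all but $o(n)$ items,
\begin{equation}\label{eq:close}
\vl\ua_k-\theta=s(\ua_k)-\theta^\circ+o(b),\qquad\vl\la_k-\theta=s(\la_k)-\theta^\circ+o(b),
\end{equation}
and these two numbers exceed $\eta/\sqrt N$ in absolute value and have the signs of $s(\ua_k)-\theta^\circ$ and $s(\la_k)-\theta^\circ$, respectively.
\end{lemma}
\begin{proof}
If $t<1$, then $\theta^\circ\le1/2$, and hence $(\theta^\circ-s(\va^\circ_k))^+=(\theta^\circ-s(\ua_k))^+$. If $t>0$, then similarly $(s(\va^\circ_k)-\theta^\circ)^+=(s(\la_k)-\theta^\circ)^+$. Thus \eqref{eq:split} with $r=t$ gives
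\[ D(\va^\circ;\vl^\circ,\theta^\circ)=G_t(\vl^\circ,\theta^\circ)+t\,s(\ve^\circ). \]
For each $i$, move entries of row $i$ of $\va^\circ$ towards the seed by a total of $|e^\circ_i|$ so as to restore the row sum. The result lies in $\cU$, and the dual value changes by at most $\|\ve^\circ\|_\infty$. By Lemma~\ref{lem:seed}(b), $V\ge G_t(\vl^\circ,\theta^\circ)-o(n/\sqrt N)$.

Since $\sqrt N=o(n/\sqrt N)$, good multipliers satisfy $G_t(\vl,\theta)\ge G_t(\vl^\circ,\theta^\circ)-o(n/\sqrt N)$. By Lemma~\ref{lem:seed}(d) and concavity, they lie within distance $\varepsilon/\sqrt N$ of $(\vl^\circ,\theta^\circ)$, for every fixed $\varepsilon>0$. This is the first claim. By Lemma~\ref{lem:seed}(c) with $\vc=\ua$ and $\vc=\la$, the squares of the errors in \eqref{eq:close} then sum to $o(n/N)=o(nb^2)$. Hence \eqref{eq:close} holds for all but $o(n)$ items. The last claim follows from Lemma~\ref{lem:seed}(a).
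\end{proof}

\begin{lemma}\label{lem:ub}
Every $\vc\in\cU$ with $\OPT(\vc)\ge V-K\sqrt N$ satisfies $T(\vc)\le2^{\beta H(t)n+o(n)}$.
\end{lemma}
\begin{proof}
Optimal multipliers for $\vc$ are good, because $G_t(\vl,\theta)\ge\LP(\vc)\ge V-2K\sqrt N$ by \eqref{eq:gap}. We have $\vl\la_k-\theta\le\rho_k\le\vl\ua_k-\theta$. By Lemma~\ref{lem:mult}, with $o(n)$ exceptions, $\rho_k<-\eta/\sqrt N$ on $I_1$ and $\rho_k>\eta/\sqrt N$ on $I_0$. Every solution counted in Lemma~\ref{lem:upper} therefore selects all but $o(n)$ items of $I_1$ and only $o(n)$ items of $I_0$. By Lemma~\ref{lem:seed}(a), it selects $t|M|+o(n)$ items of $M$. There are at most $2^{|M|H(t)+o(n)}$ such solutions. Finally, either $H(t)=0$ or $|M|=\beta n+o(n)$.
\end{proof}

This proves the upper bound in Theorem~\ref{th:main}. Outside the window the lower bound is trivial, so we assume $0<t<1$ for the rest of this section.

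\subsection{A Linear Program}\label{sec:lp}

Dualizing the sum constraints of $\cU$, in the same way as for budgeted uncertainty \cite{BS03} but with one dual variable $r$ shared by all scenarios, leads to the problem
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\ &z\\
\text{s.t. }&z\ge r\sum_ka^i_k+\sum_k\max\big\{\overline a^i_k(y_k-r),\ \underline a^i_k(y_k-r)\big\}&\forall i\in[N]\\
&\sum_ky_k=p\\
&\vy\in[0,1]^n,\ r\in[0,1].
\end{aligned}
\end{equation}
With one additional variable for each maximum, this is a linear program. Let $(z^*,\vy^*,r^*)$ be an optimal solution. For $\vc\in\cU$ we have $\vc^i\vy^*=r^*\sum_ka^i_k+\sum_kc^i_k(y^*_k-r^*)$, and so
\begin{equation}\label{eq:universal}
\max_i\vc^i\vy^*\le z^*\qquad\forall\vc\in\cU .
\end{equation}
In particular, $z^*\ge V-K\sqrt N$ by \eqref{eq:gap}. We will show that $z^*<V$. The strict inequality comes from the following way of breaking ties.

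\begin{lemma}\label{lem:ties}
Let $\vc\in\cU$, and let $F$ be a set of at least two items whose entries all lie strictly between their bounds in $\cU$. Let $(\vl,\theta)$ be multipliers with $\lambda_i,\lambda_j>0$ for some $i\ne j$, and let $D=D(\vc;\vl,\theta)$. Suppose that no $\vx\in\X$ with $\vl\vc\vx=D$ is constant on $F$. Then there is an explicit matrix $\pmb{\Delta}$, supported on $F$ and with zero row sums, such that $\OPT(\vc+\varepsilon\pmb{\Delta})>D$ for all but at most $2^n$ values of $\varepsilon$. For small $\varepsilon$, we have $\vc+\varepsilon\pmb{\Delta}\in\cU$.
\end{lemma}
\begin{proof}
Let $\pmb{\chi}$ be equal to $(1,\ldots,1,1-|F|)$ on $F$ and zero elsewhere. A binary vector $\vx$ satisfies $\pmb{\chi}\vx=0$ only if it is constant on $F$. Set $\pmb{\Delta}^i=\pmb{\chi}/\lambda_i$ and $\pmb{\Delta}^j=-\pmb{\chi}/\lambda_j$, and let all other rows be zero. The last claim is then clear.

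Suppose that $\vx\in\X$ costs at most $D$ in every scenario of $\vc+\varepsilon\pmb{\Delta}$. The $\vl$-weighted average of these costs is $\vl\vc\vx\ge D$. Hence $\vl\vc\vx=D$ and $\vc^i\vx+\varepsilon\pmb{\chi}\vx/\lambda_i=D$. By assumption $\pmb{\chi}\vx\ne0$, so each $\vx$ rules out at most one value of $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:lp}
We have $r^*=t+o(1)$, and $y^*_k=r^*$ on a set $F$ that differs from $M$ in $o(n)$ items. Moreover, there is $\vc^*\in\cU$ with $\OPT(\vc^*)>z^*$ such that $\|\vc^*_k-\va^\circ_k\|_\infty=o(b)$ for all but $o(n)$ items.
\end{lemma}
\begin{proof}
Let $(\vl,\theta)\in\Lambda\times\R$ be optimal Lagrange multipliers of the scenario constraints and the cardinality constraint in \eqref{eq:lp}. Then $(\vy^*,r^*)$ minimizes
\[ \theta p+r\sum_k(\vl\va_k-\theta)+\sum_k\Big((\vl\ua_k-\theta)(y_k-r)^+-(\vl\la_k-\theta)(y_k-r)^-\Big) \]
over $[0,1]^{n+1}$, and the minimum is $z^*$. For fixed $r$, the minimum over $\vy$ is $G_r(\vl,\theta)$. Thus $z^*=G_{r^*}(\vl,\theta)=\min_{r\in[0,1]}G_r(\vl,\theta)$, and
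\[ y^*_k=\begin{cases}1&\text{if }\vl\ua_k<\theta,\\ 0&\text{if }\vl\la_k>\theta,\\ r^*&\text{if }k\in F:=\{k:\vl\la_k<\theta<\vl\ua_k\}.\end{cases} \]
As $G_t(\vl,\theta)\ge z^*\ge V-K\sqrt N$, the multipliers are good. By Lemma~\ref{lem:mult}, the three cases correspond to $I_1$, $I_0$ and $M$, up to $o(n)$ items. The cardinality constraint and Lemma~\ref{lem:seed}(a) give $r^*=t+o(1)$. So the affine function $r\mapsto G_r(\vl,\theta)$ has an interior minimizer, and is therefore constant.

We now construct an instance whose dual value is $z^*$. Let $\hat{\vc}_k=\la_k+\zeta_k(\ua_k-\la_k)$, where $\zeta_k\in[0,1]$ brings $\vl\hat{\vc}_k$ as close to $\theta$ as possible. Then
\begin{equation}\label{eq:hat}
\vl\hat{\vc}_k-\theta=(\vl\la_k-\theta)^+-(\theta-\vl\ua_k)^+ .
\end{equation}
Let $\ve=\sum_k(\hat{\vc}_k-\va_k)$. By \eqref{eq:hat}, the slope of $r\mapsto G_r(\vl,\theta)$ is $-\vl\ve$, and so $\vl\ve=0$. All entries of $\ua-\la$ lie in $[b,2b]$. Hence \eqref{eq:close} gives $\zeta_k=\zeta^\circ_k+o(1)$ for all but $o(n)$ items. With $\omega_k=\min\{\zeta_k,1-\zeta_k\}$, parts (a) and (b) of Lemma~\ref{lem:seed} yield
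\[ \sum_k\omega_k=\Omega(n),\qquad\|\ve\|_\infty\le\|\ve^\circ\|_\infty+2b\sum_k|\zeta_k-\zeta_k^\circ|=o(bn). \]
Define $\vc_k=\hat{\vc}_k-\omega_k\ve/\sum_\ell\omega_\ell$. This matrix has the row sums of the seed. The entries of $\hat{\vc}_k$ are at distance at least $b\omega_k$ from both of their bounds, and they move by only $o(b)\omega_k$. Since $\omega_k>0$ exactly on $F$, we have $\vc\in\cU$, and the entries on $F$ lie strictly between their bounds. As $\vl\ve=0$, the reduced costs of $\vc$ are given by \eqref{eq:hat}. Therefore $D(\vc;\vl,\theta)=G_0(\vl,\theta)=z^*$.

It remains to check the other conditions of Lemma~\ref{lem:ties}. By Lemma~\ref{lem:mult}, $\vl$ is not a vertex of $\Lambda$, so it has two positive entries. By \eqref{eq:red}, a solution $\vx\in\X$ with $\vl\vc\vx=z^*$ selects all items with $\vl\ua_k<\theta$ and no item with $\vl\la_k>\theta$. It thus selects $t|F|+o(n)$ items of $F$, and is not constant on $F$. We take $\vc^*=\vc+\varepsilon\pmb{\Delta}\in\cU$, where $\varepsilon$ is not one of the exceptional values and is so small that no entry changes by more than $1/n$.
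\end{proof}

\subsection{Lower Bound}\label{sec:lb}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $\vc$ be optimal for \mro. By \eqref{eq:universal} and Lemma~\ref{lem:lp},
\[ \max_i\vc^i\vy^*\le z^*<\OPT(\vc^*)\le\OPT(\vc). \]
We can therefore apply Lemma~\ref{lem:lower} to $\vy^*$ and $F$, with a small fixed $\varepsilon$. Let $R\subseteq F$ and $\vw\in W$ satisfy \eqref{eq:vanish}. Then $\vw\ne\pmb{0}$, and after scaling, $w_k=\vv\vc_k+\tau$ with $(\vv,\tau)\in\cS$. Lemma~\ref{lem:seed}(c) gives
\[ \sum_{k\in R}|w_k|=O(\sqrt{nN})=O(\eta^2n). \]
Hence all but $o(n)$ items of $R$ belong to $M$ and satisfy $|\vv\vc_k+\tau|\le\eta$. By Lemma~\ref{lem:seed}(e), $d\le\delta n+o(n)$. Since $|F|=\beta n+o(n)$ and $r^*=t+o(1)$, we obtain
\[ \frac1n\log_2T(\vc)\ge(\beta-\delta)\min\{H(t-\varepsilon),H(t+\varepsilon)\}-o(1). \]
Letting $\varepsilon\to0$ completes the proof.
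\end{proof}

\section{Comparison with Other Generators}\label{sec:compare}

\subsection{Replacing \mro with a Linear Program}

The exact method of \cite{GM20} has to solve the hard instances that it generates. The instance $\vc^*$ from Lemma~\ref{lem:lp} requires no integer program, and it attains the upper bound of Theorem~\ref{th:main}.

\begin{theorem}\label{th:lp}
Let $|\alpha-1/2|<\beta/2$. From an optimal dual solution of \eqref{eq:lp}, a randomized algorithm computes in $O(nN)$ arithmetic operations an instance $\vc^*$ such that with high probability, $\vc^*\in\cU$ and
\[ T(\vc^*)=2^{\beta H(t)n+o(n)} . \]
\end{theorem}
\begin{proof}
The construction in Lemma~\ref{lem:lp} is explicit, except for the choice of $\varepsilon$. We draw it uniformly from $4^n$ equally spaced values in the admissible range. It is exceptional with probability at most $2^{-n}$.

Since $\OPT(\vc^*)>z^*\ge V-K\sqrt N$, Lemma~\ref{lem:ub} gives the upper bound. For the lower bound we repeat the argument of Section~\ref{sec:lb}. For all but $o(n)$ items, we now have $|\vv\vc^*_k-\vv\va^\circ_k|\le\sqrt N\cdot o(b)=o(1)$. Thus all but $o(n)$ items of $R$ belong to $M$ and satisfy $|\vv\va_k^\circ+\tau|=o(1)$. By Lemma~\ref{lem:seed}(e), $d=o(n)$.
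\end{proof}

\subsection{The Hardest Instance Within the Budget}

Ideally, a generator would maximize $T(\vc)$ itself. The next result bounds what could be gained in this way. Let $\beta'=\lim\Pr(|s(\va_k)-1/2|\le b)$. This number differs from $\beta$ only because costs are cut off at $0$ and $1$. We have $\beta'=\beta$ for $N=2$ and in case (B).

\begin{theorem}\label{th:max}
With high probability, $T(\va)=2^{o(n)}$, and $T(\vc)\le2^{\beta'n+o(n)}$ for all $\vc\in\cU$. Consequently, if $\alpha=1/2$ and either $N=2$ or case \textup{(B)} holds, then
\[ \max_{\vc\in\cU}T(\vc)=2^{\beta n+o(n)}, \]
and the instance of Theorem~\ref{th:lp} attains this exponent.
\end{theorem}
\begin{proof}
Proschan \cite{P65} showed that among all convex combinations of independent random variables with a common symmetric log-concave density, the arithmetic mean gives the largest probability to each interval centered at the point of symmetry. Also, $\vl\va_k$ has a symmetric unimodal density. Hence
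\[ \Pr(|\vl\va_k-\theta|\le u)\le\Pr(|\vl\va_k-1/2|\le u)\le\Pr(|s(\va_k)-1/2|\le u) \]
for all $(\vl,\theta)\in\Lambda\times\R$ and $u\ge0$. Slabs in $\R^N$ have VC dimension $O(N)=o(n)$. So the fraction of items in a slab differs from the probability of that slab by $o(1)$, uniformly over all slabs.

Let $(\vl,\theta)$ be optimal multipliers for $\vc\in\cU$. An item with $|\rho_k|\le\eta/\sqrt N$ satisfies $|\vl\va_k-\theta|\le b+\eta/\sqrt N$. There are at most $\beta'n+o(n)$ such items, and Lemma~\ref{lem:upper} gives the bound. For $\vc=\va$ the summand $b$ is absent, and there are only $o(n)$ such items. For the last claim, note that $\alpha=1/2$ implies $H(t)=1$.
\end{proof}

In case (B) with $p=n/2$, every optimal solution of \mro thus reaches at least a fraction $1-\beta$ of the best possible exponent. For small budgets, the proxy is nearly optimal.

\subsection{Hard Instances Outside the Window}

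Outside the window, the failure of \mro is not due to a lack of hard instances. They can be found by creating ties around the $p$-th cheapest item.

\begin{theorem}\label{th:outside}
Let $N\log N=o(n)$. For every $\alpha\in(0,1)$, with high probability there is $\vc\in\cU$ with $T(\vc)=2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $\pmb{m}=\frac1n\sum_k\va_k$. As $\E\|\pmb{m}-\frac12\one\|_2^2=N/(12n)$, we have $\|\pmb{m}-\frac12\one\|_2=o(1)$. Set $\va'_k=(1-b/2)\va_k+(b/2)\pmb{m}$. This matrix has the row sums of the seed. Its entries lie in $[b/8,1-b/8]$ and within $b/2$ of the seed. So any change of the entries by less than $b/8$ keeps them strictly between their bounds in $\cU$.

Sort the items by increasing $s(\va_k)$; almost surely there are no ties. For a constant $0<\gamma<\min\{\alpha,1-\alpha\}$, let $J_1$ be the first $p-\lfloor\gamma n\rfloor$ items, $F$ the next $2\lfloor\gamma n\rfloor$ items, and $J_0$ the rest. The limiting distribution of $\sqrt N(s(\va_k)-1/2)$ has a continuous quantile function. We can therefore choose $\gamma$ so small that $s(\va_k)$ varies by at most $b/16$ on $F$. Let $\vy\in\cP$ be equal to $1$ on $J_1$, to $1/2$ on $F$, and to $0$ on $J_0$. Set
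\[ \pmb{u}=\sum_ky_k\big(\va'_k-s(\va'_k)\one\big). \]
Conditionally on all values $s(\va_k)$, the vector $\vy$ is fixed. The vectors $\va_k-s(\va_k)\one$ are then independent, have entries in $[-1,1]$, and have mean zero by exchangeability. By Hoeffding's inequality, their $\vy$-weighted sum has maximum norm above $\varepsilon bn$ with probability at most $2N\exp(-\varepsilon^2b^2n/2)$. This tends to zero for each $\varepsilon>0$. The contribution of $\pmb{m}$ to $\pmb{u}$ is also $o(bn)$, and so $\|\pmb{u}\|_\infty=o(bn)$.

We obtain $\vc$ from $\va'$ in two steps. First, add a multiple of $\one$ to each column in $F$ so that its mean becomes $\theta$, the average of $s(\va'_k)$ over $F$. This changes neither the row sums nor the costs of $\vy$. Second, subtract $\pmb{u}/|J_1|$ from each column in $J_1$, and add $\pmb{u}/|J_0|$ to each column in $J_0$. This changes neither the row sums nor the column means, and it makes the cost of $\vy$ the same in all scenarios. We have $\vc\in\cU$.

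The reduced costs for $(\vl^\circ,\theta)$ are negative on $J_1$, zero on $F$, and positive on $J_0$. By \eqref{eq:red}, the common cost of $\vy$ is $D=D(\vc;\vl^\circ,\theta)$, and every $\vx\in\X$ with $\vl^\circ\vc\vx=D$ selects exactly half of $F$. We apply Lemma~\ref{lem:ties}, changing no entry by more than $1/n$. The costs of $\vy$ stay the same, and the new instance $\vc$ satisfies $\max_i\vc^i\vy<\OPT(\vc)$.

For $k\in F$ and $(\vv,\tau)\in\cS$, we have $\vv\vc_k+\tau=(1-b/2)\vv\va_k+\tau+o(1)$. The pair $((1-b/2)\vv,\tau)$ has norm at least $3/4$. Arguing as in Section~\ref{sec:lb}, the first part of Lemma~\ref{lem:seed}(e) gives $d=o(n)$. Lemma~\ref{lem:lower} now yields $T(\vc)\ge2^{2\gamma n-o(n)}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Maximizing the robust objective value was proposed as a proxy for hardness. For \selection with $o(n)$ scenarios and budgets of order $1/\sqrt N$, we have determined when this proxy succeeds. It turns a subexponential instance into an exponential one precisely if $p/n$ lies in a window around $1/2$. Inside the window, a linear program gives an exponent that is at least as large. Outside the window, the objective leads away from the hard instances that the budget allows.

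Our results concern exact proofs of optimality by branching on variables. They do not take into account cutting planes, general disjunctions or solver tolerances, and the integrality gaps of our instances may be very small. We have not run computational experiments. Three questions remain open: the exact exponent of the optimal solutions of \mro between $(\beta-\delta)H(t)$ and $\beta H(t)$, the case $N=\Theta(n)$, and the corresponding threshold for other nominal problems such as the \textsc{Traveling Salesman} problem.

\begin{thebibliography}{99}

\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{BDM22} S.~Borst, D.~Dadush, and D.~Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863, 2022.

\bibitem{C80} V.~Chv\'atal. Hard knapsack problems. \emph{Operations Research}, 28:1402--1411, 1980.

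\bibitem{CD99} G.~Cornu\'ejols and M.~Dawande. A class of hard small 0-1 programs. \emph{INFORMS Journal on Computing}, 11:205--210, 1999.

\bibitem{DDM20} S.~S. Dey, Y.~Dubey, and M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192, 2020.

\bibitem{DDM21} S.~S. Dey, Y.~Dubey, and M.~Molinaro. Lower bounds on the size of general branch-and-bound trees. \emph{Mathematical Programming}, 198:539--559, 2023.

\bibitem{DF89} M.~E. Dyer and A.~M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Mathematics of Operations Research}, 14:162--176, 1989.

\bibitem{GK22} M.~Goerigk and M.~Khosravi. Benchmarking problems for robust discrete optimization. arXiv:2201.04985, 2022.

\bibitem{GM20} M.~Goerigk and S.~J. Maher. Generating hard instances for robust combinatorial optimization. \emph{European Journal of Operational Research}, 280:34--45, 2020. arXiv:1811.00824.

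\bibitem{J74} R.~G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. \emph{Mathematical Programming}, 6:105--109, 1974.

\bibitem{KY97} P.~Kouvelis and G.~Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

\bibitem{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160, 1986.

\bibitem{P05} D.~Pisinger. Where are the hard knapsack problems? \emph{Computers \& Operations Research}, 32:2271--2284, 2005.

\bibitem{P65} F.~Proschan. Peakedness of distributions of convex combinations. \emph{Annals of Mathematical Statistics}, 36:1703--1706, 1965.

\bibitem{S85} J.~Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289:679--706, 1985.

\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

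\end{thebibliography}

\appendix

\section{Probabilistic Estimates}\label{app}

We prove Lemma~\ref{lem:seed}. Besides Hoeffding's inequality and the symmetrization and contraction inequalities, we use two standard facts, see \cite{V18}. First, over a class of sets of VC dimension $m$, the expected largest deviation between the empirical frequency in $n$ independent samples and the probability is $O(\sqrt{m/n})$. Second, an $N\times n$ matrix with $N\le n$ and independent centered entries in $[-1,1]$ has spectral norm $O(\sqrt n)$ with high probability.

In this appendix, $\va=(a_1,\ldots,a_N)$ denotes a single uniform column, and $\ua$, $\la$, $\va^\circ$ and $\zeta^\circ$ are the corresponding functions of it.

\paragraph{Limits in case (B).}
The vectors $\ua$, $\la$ and $\va^\circ$ differ from $\va+b\one$, $\va-b\one$ and $\va+(2\zeta^\circ-1)b\one$, respectively, only in coordinates with $a_i\notin[b,1-b]$, and there by at most $b$. Each difference has expected squared norm at most $2b^3N\to0$. Up to errors that tend to zero in probability, we therefore have
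\begin{equation}\label{eq:clip}
\sqrt Ns(\ua)=\sqrt Ns(\va)+\kappa,\quad\sqrt Ns(\la)=\sqrt Ns(\va)-\kappa,\quad\vv\ua=\vv\la=\vv\va^\circ=\vv\va
\end{equation}
for $(\vv,\tau)\in\cS$. Let $Z$ and $Z'$ be independent normal variables with mean $0$ and variance $1/12$. The central limit theorem gives $\beta=\beta'=\Pr(|Z|\le\kappa)=\operatorname{erf}(\sqrt6\,\kappa)$.

To prove a bound uniformly on $\cS$, it suffices to prove it along some subsequence of every sequence $(\vv,\tau)\in\cS$. Order the coordinates by decreasing $|v_i|$. Pass to a subsequence on which $\tau\to\tau_\infty$, $v_i\to u_i$ for each $i$, and $\|\vv\|_2^2\to\sum_iu_i^2+\sigma^2$ for some $\sigma\ge0$. Let $m\to\infty$ so slowly that $m=o(N)$ and $\sum_{i\le m}(v_i-u_i)^2\to0$. Then
\[ \max_{i>m}|v_i|\le m^{-1/2},\qquad\sum_{i>m}v_i^2\to\sigma^2,\qquad\Big|\sum_{i>m}v_i\Big|=\Big|\sum_{i\le m}v_i\Big|\le\sqrt m=o(\sqrt N). \]
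We apply the Lindeberg--Feller theorem to the coordinates $i>m$, and the Cauchy--Schwarz inequality to both groups of coordinates. This gives
\begin{equation}\label{eq:limit}
\big(\sqrt N(s(\va)-\tfrac12),\ \vv\va\big)\to(Z,Y)\text{ in distribution},\qquad\limsup b\|\vv\|_1\le\kappa\sigma .
\end{equation}
Here $Y=Y_0+\sigma Z'$, and $Y_0=\sum_iu_i(a_i-\frac12)$ is independent of $(Z,Z')$. Either $Y$ has no atoms, or $Y=0$ and $|\tau_\infty|=1$. In both cases,
\begin{equation}\label{eq:noatom}
\Pr(Y=\pm\tau_\infty)=0 .
\end{equation}

\paragraph{Part (a).}
We take $\theta^\circ=1/2+\varphi/\sqrt N$ with a constant $\varphi$, and write $\overline A=\sqrt N(s(\ua)-\theta^\circ)$ and $\underline A=\sqrt N(s(\la)-\theta^\circ)$. In case (B), these variables converge in distribution to $Z+\kappa-\varphi$ and $Z-\kappa-\varphi$. In case (A), $s(\ua)$ has support $[b,1]$ and its only atom is at $1$. Symmetrically, $s(\la)$ has support $[0,1-b]$ and its only atom is at $0$.

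For $\varphi=0$, both $\Pr(\overline A<0)$ and $\Pr(\underline A>0)$ tend to $(1-\beta)/2$. If $0<t<1$, we choose $\varphi=0$. If $t=0$, we choose $\varphi\le0$ with $\Pr(\overline A<0)\to\alpha$. If $t=1$, we choose $\varphi\ge0$ with $\Pr(\underline A>0)\to1-\alpha$. In case (A) this gives $b<\theta^\circ<1-b$. In all cases, the limiting distributions of $\overline A$ and $\underline A$ have no atom at zero, and
\begin{equation}\label{eq:balance}
(1-t)\Pr(\overline A<0)-t\Pr(\underline A>0)\to\alpha-t .
\end{equation}
For $0<t<1$, we also have $\min\{\zeta^\circ,1-\zeta^\circ\}\ge\min\{-\underline A,\overline A\}/(2b\sqrt N)$, and the limit of the right-hand side is positive with probability $\beta$. All claims of (a) now follow from the law of large numbers.

\paragraph{Parts (b) and (c).}
Replacing $\va$ with $\one-\va$ changes the sign of $\va^\circ-\va$, so this vector has mean zero. Its entries lie in $[-b,b]$. Hoeffding's inequality and a union bound over the rows give $\|\ve^\circ\|_\infty\le2b\sqrt{n\ln n}$, which proves (b). For (c), write $\vv\vc_k=\vv(\va_k-\frac12\one)+\vv(\vc_k-\va_k)$. The squares of the first terms sum to $O(n)$ by the bound on the spectral norm. Each second term is at most $b\sqrt N=O(1)$ in absolute value.

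\paragraph{Part (d).}
Let $\overline Y=\varepsilon(\tau-\vv\ua)$ and $\underline Y=\varepsilon(\vv\la-\tau)$. After multiplication by $\sqrt N$, the difference in (d) equals $\sum_kf(\va_k)+o(n)$, where
\[ f(\va)=(1-t)\big[(-\overline A+\overline Y)^+-(-\overline A)^+\big]+t\big[(\underline A+\underline Y)^+-\underline A^+\big]-t\varepsilon\vv\va-(\alpha-t)\varepsilon\tau . \]
Each summand of $f$ is a $1$-Lipschitz function, vanishing at zero, of a linear form in $(\vv,\tau)$ whose coefficient vector has norm $O(\sqrt N)$. By symmetrization and contraction,
\[ \E\sup_{\cS}\Big|\sum_kf(\va_k)-n\E f\Big|=O(\sqrt{nN})=o(n). \]
It remains to bound $\E f$ away from zero. Let $\ell(x,y)=(x+y)^+-x^+-y\,1_{x>0}$. This function is nonnegative, and it is positive if $x$ and $x+y$ have opposite signs. The coordinates of $\va$ are exchangeable and $\vv\one=0$. Hence $\vv\va$, $\vv\ua\,1_{\overline A<0}$ and $\vv\la\,1_{\underline A>0}$ all have mean zero. With \eqref{eq:balance}, this gives
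\[ \E f=(1-t)\,\E\ell(-\overline A,\overline Y)+t\,\E\ell(\underline A,\underline Y)+o(1). \]
We assume $t<1$ and bound the first expectation. If $t=1$, the same argument applies to the second.

In case (A), the expectation is continuous on the compact set $\cS$, so it suffices to show that it is positive. The vector $\ua$ has positive density on $(b,1)^N$, and this cube meets the hyperplane $s(\vz)=\theta^\circ$. Since $\vv\one=0$ and $(\vv,\tau)\ne\pmb{0}$, there is a point of the intersection at which $\tau-\vv\vz\ne0$. Near this point there is an open set on which $-\overline A$ and $-\overline A+\overline Y$ have opposite signs.

In case (B), \eqref{eq:clip} and \eqref{eq:limit} show that $(-\overline A,\overline Y)$ converges in distribution to $(\varphi-\kappa-Z,\ \varepsilon(\tau_\infty-Y))$. The two components are independent. The first is normal, and the second is almost surely nonzero by \eqref{eq:noatom}. So $\ell$ has positive expectation in the limit. As $\ell$ is nonnegative and continuous for $x\ne0$, Fatou's lemma gives $\liminf\E\ell(-\overline A,\overline Y)>0$.

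\paragraph{Part (e).}
For fixed $\vv$, the minimum and the maximum of $\vv\vz$ over $\la\le\vz\le\ua$ are linear in $(\la,\ua)$. Each of the three conditions in (e) is therefore an intersection of at most four halfspaces in $(\va,\la,\ua,\va^\circ)\in\R^{4N}$. This class has VC dimension $O(N)=o(n)$. It thus suffices to bound the three probabilities for a single column by $o(1)$, $o(1)$ and $\delta+o(1)$, uniformly on $\cS$.

In case (B), the first two probabilities tend to zero by \eqref{eq:clip}, \eqref{eq:limit} and \eqref{eq:noatom}. The third event implies
\begin{equation}\label{eq:slabs}
|s(\va)-1/2|\le b\qquad\text{and}\qquad|\vv\va+\tau|\le b\|\vv\|_1+\eta' .
\end{equation}
By \eqref{eq:limit}, the upper limit of its probability is at most $\beta\Pr(|Y+\tau_\infty|\le\kappa\sigma)$. If $\sigma=0$, this is zero by \eqref{eq:noatom}. If $\sigma>0$, conditioning on $Y_0$ shows that it is at most $\beta\Pr(|\sigma Z'|\le\kappa\sigma)=\beta^2$.

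In case (A), the set $\cS$ is compact, and so it suffices to consider a fixed pair $(\vv,\tau)$ and $\eta'=0$. If $\vv=\pmb{0}$, all three events are empty, so let $\vv\ne\pmb{0}$. The first event clearly has probability zero.

For the second event, a central column has $0<\zeta^\circ<1$ and
\[ a^\circ_i=(1-\zeta^\circ)\max\{a_i-b,0\}+\zeta^\circ\min\{a_i+b,1\}. \]
For fixed $\zeta^\circ$, the right-hand side has slope at least $\min\{\zeta^\circ,1-\zeta^\circ\}$ in $a_i$. Hence $\va$ is a locally Lipschitz function of $(\va^\circ,\zeta^\circ)$. The equations $s(\va^\circ)=1/2$ and $\vv\va^\circ+\tau=0$ restrict this pair to an affine space of dimension $N-1$. The corresponding columns $\va$ therefore form a null set in $\R^N$.

Finally, let $\delta$ be the supremum over $\cS$ of the probability of the third event. To see that $\delta<\beta$, we may assume $\tau\ge0$, as we can change the sign of $(\vv,\tau)$. Let $\nu=\min\{b/N,\ 1/2-b\}$, and consider the columns with
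\[ a_i\in\big(\tfrac12+b,\ \tfrac12+b+\nu\big)\ \text{ if }v_i>0,\qquad a_i\in\big(\tfrac12-b-\nu,\ \tfrac12-b\big)\ \text{ if }v_i\le0 . \]
Both kinds of coordinates occur. So $\sum_i(\overline a_i-\frac12)>b-(N-1)\nu>0$, and similarly $\sum_i(\underline a_i-\frac12)<0$. These columns are thus central. For all $\la\le\vz\le\ua$, we have $\vv\vz+\tau\ge\sum_iv_i(z_i-\frac12)>0$, so the third event does not occur. This proves $\delta\le\beta-\nu^N$.

Moreover, by \eqref{eq:slabs} with $\eta'=0$, the third event is contained in the intersection of two orthogonal slabs of width at most $2b\sqrt N$. For fixed $N$ and $b\to0$, this gives $\delta=O(b^2)$. On the other hand, every column in $[b,1-b]^N$ with $|s(\va)-1/2|<b$ is central, so $\beta=\Omega(b)$. Hence $\delta/\beta\to0$. \qed

\end{document}
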